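# How Good Must the Guide Be? Two Thresholds for Guided Zeroth-Order Methods with Decision-Dependent Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Guided zeroth-order methods minimize an expected loss under an unknown decision-dependent distribution by probing along the gradient of the known loss. We ask how well this guide must be aligned with the true gradient before it saves samples. Let $\kappa$ be the mean squared cosine between the two. For $\kappa>1/2$, we give a method that finds an $\epsilon$-stationary point with $\tilde O(\epsilon^{-4})$ samples in any dimension $d$. The best existing bound is $O(d^2\epsilon^{-6})$. For $\kappa<1/2$, we prove that the optimal sample complexity in high dimension is $\tilde\Theta(\min\{\kappa^{-3},d^2\}\epsilon^{-6})$. Thus the exponent of $\epsilon$ jumps at an angle of $45^\circ$. Moreover, a guide is worthless in the worst case until $\kappa$ reaches $d^{-2/3}$, far above the value $1/d$ of a random direction.

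## 1. Introduction

We study the performative prediction problem (Perdomo et al., 2020)
$$\min_{x\in\mathbb R^d}\ F(x):=\mathbb E_{\xi\sim D(x)}[f(x,\xi)].\tag{1}$$
The loss $f$ is known, the map $D$ is unknown, and $F$ may be non-convex. Every sample from $D(x)$ requires deploying $x$, so methods are compared by the number of samples they use.

Hikima, Sawada, and Fujino (2025) use the estimator
$$g:=\frac{f(x+\mu u,\xi^1)-f(x-\mu u,\xi^2)}{2\mu}\,u,\tag{2}$$
with independent $\xi^1\sim D(x+\mu u)$ and $\xi^2\sim D(x-\mu u)$. They draw $u$ from a Gaussian with covariance $\frac\alpha dI_d+(1-\alpha)hh^\top$. With one sample $\xi\sim D(x)$, their *guide* is
$$h:=\nabla_xf(x,\xi)/\|\nabla_xf(x,\xi)\|,\tag{3}$$
with $h:=0$ if this gradient vanishes. The guide helps in their experiments, but their bound of $O(d^4\epsilon^{-6})$ is the same for every guide.

How good must the guide be to lower the sample complexity? The covariance sees only $hh^\top$, so the guide supplies a line without an orientation. The natural measure of its quality is therefore the *alignment* $\kappa$ in
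$$\mathbb E\big[(h^\top\nabla F(x))^2\big]\ge\kappa\|\nabla F(x)\|^2.\tag{4}$$
With exact function values, orientation is cheap. Descent along the guide takes $O(\kappa^{-1}\epsilon^{-2})$ evaluations, against $O(d\epsilon^{-2})$ without it. These bounds meet at $\kappa=1/d$, and the exponent of $\epsilon$ never changes.

In problem (1), orienting one line costs about $\epsilon^{-4}$ samples, and we show that the answer is different. For $\kappa$ bounded away from $1/2$, the optimal sample complexities are as follows.

| Alignment | Sample complexity | Optimal method |
|---|---|---|
| $\kappa>1/2$ | $\tilde\Theta(\epsilon^{-4})$ | trace the guide, then search the trace |
| $d^{-2/3}\le\kappa<1/2$ | $\tilde\Theta(\kappa^{-3}\epsilon^{-6})$ | probe only along the guide |
| $\kappa<d^{-2/3}$ | $\tilde\Theta(d^2\epsilon^{-6})$ | ignore the guide |

The upper bounds hold in every dimension. The lower bounds hold for all randomized methods that know $f$ and see the whole sample $\xi$. Those in the last two rows require the high-dimensional regime of Theorem 4.9.

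**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, and $v_+:=\max\{v,0\}$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. A tilde hides logarithmic factors.

## 2. Related Work

### 2.1. Zeroth-Order Methods for Decision-Dependent Distributions

The best known bound for smooth non-convex $F$ is $O(d^2\epsilon^{-6})$, due to Hikima & Takeda (2025). Liu et al. (2026) attain it with one sample per iteration and ask for lower bounds. Chayti et al. (2026) use $\nabla_xf$ and track the rest of the gradient. This improves a smoothness constant and keeps the order $d^2\epsilon^{-6}$. Faster rates in these studies require a Lipschitz Hessian, which we do not assume.

### 2.2. Other Related Methods and Bounds

**Surrogate directions (Maheswaranathan et al., 2019; Cheng et al., 2021; Ryabchenko et al., 2026).** The first study introduced the guided covariance. The other two prove rates that improve with alignment, for convex and non-convex objectives respectively. They are the closest to our question. However, they use exact function values, so neither of our thresholds appears.

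**Lower bounds (Shamir, 2013; Carmon et al., 2020; Arjevani et al., 2023).** Shamir showed that noisy values force a factor $d^2$ for strongly convex functions. From the other two studies we take the idea of a chain whose links must be discovered in order. Hiding a descending valley in a rising background goes back to Vavasis (1993) and Hubáček & Yogev (2017). Our new ingredient is a family of exponentially many valleys whose gradients all lie near one known field of planes.

**Path following and line search.** Propagating an orientation between nearby lines is standard in geometry processing (Hoppe et al., 1992). Bracketing a minimum is classical (Kiefer, 1953). Our first method combines the two.

## 3. Proposed Methods

### 3.1. The Axis of the Guide

The routine $\mathrm{Axis}(x)$ draws $n$ independent guides at $x$ and returns a unit top eigenvector of $\hat\Sigma:=\frac1n\sum_ih_ih_i^\top$. By the next lemma, only one quadratic form of $\hat\Sigma$ has to concentrate, so $n$ need not depend on $d$. All proofs are in Appendix A.

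**Lemma 3.1.** *Let $\hat\Sigma\succeq0$ have trace at most $1$. Suppose that a unit vector $e$ satisfies $e^\top\hat\Sigma e\ge(1+\eta)/2$, where $\eta>0$. Then a top eigenvector of $\hat\Sigma$ makes an angle of at most $\pi/4-\eta/2$ with $e$ or with $-e$.*

### 3.2. Trace-and-Search Method

Two vectors within $45^\circ$ of a common direction have a positive inner product. Hence, for $\kappa>1/2$, we can orient successive axes consistently without evaluating $F$. Algorithm 1 traces the resulting curve in both directions. It then evaluates $F$ at only logarithmically many points of the curve.

**Algorithm 1** Trace and search

*Input:* $x_0$, step $\ell$, integers $k_{\max}$ and $n$, and a value estimator $\hat F$.

1. Set $u_0\leftarrow\mathrm{Axis}(x_0)$.
2. For $k=0,\dots,k_{\max}-1$, set $x_{k+1}\leftarrow x_k+\ell u_k$ and $u_{k+1}\leftarrow\pm\mathrm{Axis}(x_{k+1})$, with $u_{k+1}^\top u_k\ge0$.
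3. For $k=0,-1,\dots,1-k_{\max}$, set $x_{k-1}\leftarrow x_k-\ell u_k$ and $u_{k-1}\leftarrow\pm\mathrm{Axis}(x_{k-1})$, with $u_{k-1}^\top u_k\ge0$.
4. Let $\Psi_k:=\hat F(x_k)+\ell\epsilon|k|/6$, computed when first needed and then stored. Set $(i,k,j)\leftarrow(-k_{\max},0,k_{\max})$.
5. While $j-i>2$, let $k'$ be the rounded midpoint of the longer of $[i,k]$ and $[k,j]$. Take whichever of $k,k'$ has the smaller $\Psi$. Replace $(i,k,j)$ by that index and its two neighbors in $\{i,k,k',j\}$.
6. Return $x_k$.

### 3.3. Descent with a Weak Guide

Algorithm 2 uses the unit-length analogues of the extreme settings $\alpha=0$ and $\alpha=1$.

**Algorithm 2** Descent with or without the guide

*Input:* $x_0$, $\mu$, $\beta$, and $N$.

1. For $k=0,\dots,N-1$, let $u_k$ be a fresh guide at $x_k$ if $\kappa\ge d^{-2/3}$, and a uniform unit vector otherwise. Compute $g_k$ by (2) and set $x_{k+1}\leftarrow x_k-\beta g_k$.
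2. Return one of $x_0,\dots,x_{N-1}$ uniformly at random.

## 4. Theoretical Analysis

### 4.1. Assumptions and Definitions

**Assumption 4.1.** $\mathbb E_{\xi\sim D(x)}[(f(x,\xi)-F(x))^2]\le\sigma^2$ for all $x$.

**Assumption 4.2.** $f$ is $L_x$-Lipschitz in $x$ and $L_\xi$-Lipschitz in $\xi$. The map $D$ is $L_D$-Lipschitz in the Wasserstein-1 distance.

**Assumption 4.3.** $\nabla F$ is $H$-Lipschitz, and $F(x_0)-\inf F\le\Delta$.

**Assumption 4.4.** Inequality (4) holds whenever $\|\nabla F(x)\|\ge\epsilon/4$.

**Comparison with existing assumptions.** Assumptions 4.1–4.3 are those of Hikima et al. (2025), with the initial gap made explicit. Assumption 4.4 is additional, and it is vacuous for $\kappa=0$. Our upper bounds do not use Assumption 4.2, while our hard instances satisfy it.

**Definition 4.5.** A method has *sample complexity* $N$ if, on every instance, it draws at most $N$ samples and returns $\hat x$ with $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$. It may know $f$ and all the constants above.

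We write
$$T:=\frac{H\Delta}{\epsilon^2},\qquad S:=\frac{H^2\sigma^2}{\epsilon^4},$$
and assume $T,S\ge2$. Roughly, $T$ counts descent steps, and $S$ counts the samples needed to detect the decrease made by one step.

### 4.2. Sample Complexities of Our Methods

**Theorem 4.6.** *Suppose that Assumptions 4.1, 4.3, and 4.4 hold with $\kappa=1/2+\eta$, where $\eta>0$. With the parameters of Section A.2.2, Algorithm 1 has sample complexity*
$$O\big(\eta^{-3}T\log(T/\eta)+\eta^{-2}S\log^2(T/\eta)\big).$$

**Theorem 4.7.** *Suppose that Assumptions 4.1, 4.3, and 4.4 hold with any $\kappa\in[0,1]$. With the parameters of Section A.2.3, Algorithm 2 has sample complexity $O(\min\{\kappa^{-3},d^2\}\,TS)$.*

The $d^2$ branch is the known unguided rate. We include it to fix the dependence on $H$, $\Delta$, and $\sigma$.

### 4.3. Lower Bounds

**Proposition 4.8.** *Under Assumptions 4.1–4.4, every method needs more than $S/100$ samples, even if $\kappa=1$.*

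Since $S\ge T$ for small $\epsilon$, Theorem 4.6 is optimal up to logarithms for fixed $\eta$. Our main result is that, below $1/2$, the sum $T+S$ must become a product.

**Theorem 4.9.** *There is an absolute constant $C$ with the following property. Let $0\le\kappa<1/2$ and $\mathcal L:=\log(dTS)/(1/2-\kappa)$. Suppose that $\min\{T,S\}\ge\mathcal L^C$ and $d\ge\min\{T/\kappa,T^3\}$. Then, under Assumptions 4.1–4.4, every method has sample complexity at least*
$$\mathcal L^{-C}\min\{\kappa^{-3},d^2\}\,TS.$$
*The hard instances share one convex loss $f$ and satisfy (4) at every point. They have $L_\xi\le\sqrt2$ and $L_x,L_D\le\sqrt{H\Delta}$.*

The proof first builds a function that costs about $TS$ samples even when a plane almost containing the gradient is supplied at each point. A uniform direction in that plane has alignment almost $1/2$.

For small $\kappa$, we shrink this function so that its gradient has size $\sqrt\kappa\,\epsilon$, and add it to a function that costs $d^2TS$ samples. The guide can then satisfy (4) by describing the small summand. Eliminating that summand costs about $(\sqrt\kappa\,\epsilon)^{-6}$ samples.

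**Remark 4.10.** Hikima et al. (2025) leave the choice of $\alpha$ for future work. In the regime of Theorem 4.9, no schedule for $\alpha$ and no reuse of past samples improves on Algorithm 2 in the worst case by more than $\mathcal L^{O(1)}$.

## 5. Conclusion

The worst-case value of a guide has two thresholds. It begins to save samples at alignment $d^{-2/3}$, and it changes the exponent of $\epsilon$ at alignment $1/2$.

We do not settle the case $\kappa=1/2$ or the complexity for $\kappa<1/2$ in fixed dimension. Our hard instances also use the randomness of (3), so deterministic guides may have different thresholds.

## A. Proofs

### A.1. Technical lemmas

Technical Lemma A.1 is known. Lemmas A.3 and A.4 assemble small hard functions, which we call locks, into a chain. Lemmas A.5 and A.6 construct the two locks that we need.

Fix a smooth $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, has $\chi'>0$ on $(0,1)$, and is convex on $[0,1/2]$. In any dimension, let $Q(y):=\sqrt{1+\|y\|^2}-1$.

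**Technical Lemma A.1.** Let $b$ be random, and let $Y_i=\varphi_i(b)+\mathcal N(0,\varsigma^2)$ for $i\le N$. The noises are independent, and $\varphi_i$ is chosen from $Y_1,\dots,Y_{i-1}$. Let $I$ be the mutual information between $b$ and $Y$.

1. If $|\varphi_i|\le A$, then $I\le NA^2/(2\varsigma^2)$.
2. If $b\sim\mathcal N(0,I_q/q)$ and each $\varphi_i$ is $A$-Lipschitz, then $I\le NA^2/(2q\varsigma^2)$.
3. An event of probability at most $p_0<1$ under the product of the laws of $b$ and $Y$ has probability at most $(I+\log2)/\log(1/p_0)$ under their joint law.

*Proof.* Part 1 follows by comparing $Y$ with pure noise. Part 3 is Fano's inequality. For part 2 we follow Aras et al. (2019). The Gaussian log-Sobolev inequality (Gross, 1975) bounds the divergence of the posterior from the prior by $1/(2q)$ times the posterior mean of $\|\nabla_b\log p(Y\mid b)\|^2$. This gradient equals $\varsigma^{-2}\sum_i(Y_i-\varphi_i(b))\nabla\varphi_i(b)$. Its terms are martingale differences given $b$, so its second moment is at most $NA^2/\varsigma^2$. □

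**Definition A.2.** A *lock* with constant $A\ge2$ consists of a random key $b$, sets $U_b$, and $C^2$ functions
$$B_b(p,w)=P(p)+Q(w)+W_b(p,w),\qquad v_b(p):=B_b(p,0),$$
with the following properties. The variable $w$ may be absent.

- **(L1)** $P\ge0$. Moreover, $P(0)$, $|W_b|$, and the norms of the first and second derivatives of $P$ and $W_b$ are at most $A$.
- **(L2)** $\|\nabla B_b(p,w)\|\ge1/A$ whenever $v_b(p)>0$.
- **(L3)** If $v_b(p)<2$, then $W_b(p,w)=W_b(p,0)$ and $(p,w)\in U_b$ for all $w$.

A *search* adaptively chooses $N_0+1$ points. At each one it observes $\lambda W_b+\mathcal N(0,\varsigma^2)$, for a $\lambda\in[0,1]$ of its choice. The lock is *$(N_0,p_0)$-hard* at noise level $\varsigma$ if every fixed point lies in $U_b$ with probability at most $p_0$, and every search hits $U_b$ with probability at most $1/100$.

Given independent keys $b_1,\dots,b_n$ and $X=(p_1,\dots,p_n,w)$, let $k(X)$ be the largest $k$ with $(p_k,w)\in U_{b_k}$, or $0$ if there is none. Write $W_k,B_k,v_k$ for the functions with key $b_k$, evaluated at $(p_k,w)$.

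**Technical Lemma A.3 (chain).** For every lock and $\eta\in(0,1/2]$, there are a function $G$ and a number $M\in[A,(A/\eta)^C]$ such that the following hold.

1. $G$ is $M\sqrt n$-Lipschitz, $\nabla G$ is $M$-Lipschitz, and $G(0)-\inf G\le Mn$.
2. If $k(X)<n$, then $\|\nabla G(X)\|\ge1/A$.
3. If $k(X)\le k<n$, then $G$ and $G_k+(1-\Gamma_{k+1})W_{k+1}$ have the same value and gradient at $X$. Here the functions $G_k$ and $\Gamma_{k+1}\in[0,1]$ involve only the keys $b_1,\dots,b_k$. Also, $\|\nabla G-\nabla G_k\|\le M$ at $X$.
4. In part 3, if $\Gamma_{k+1}(X)>0$, then $\|\nabla G-\nabla G_k\|\le\eta\|\nabla G\|$ at $X$. Otherwise, $\nabla G=\nabla G_k+\nabla W_{k+1}$ and $\|\nabla G\|\ge\|\nabla B_{k+1}\|$ at $X$.

*Proof.* Let $\delta(v)$ equal $v_+^2$ for $v\le1$ and $2-(2-v)_+^2$ for $v\ge1$. Put
$$\delta_k:=\delta(v_k),\quad\omega_k:=\chi(v_k-1),\quad E_k:=\sum_{j<k}\delta_j,\quad\Gamma_k:=\chi(2E_k-1).$$
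With $A_1:=C_0A^3/\eta$ for a large absolute constant $C_0$, define
$$G:=Q(w)+\sum_{k=1}^n\big[P(p_k)+(1-\omega_k\Gamma_k)W_k+A_1\delta_k\big].$$

*Part 1.* Split $(1-\omega_k\Gamma_k)W_k$ into $(1-\omega_k)W_k$ and $\omega_k(1-\Gamma_k)W_k$. By (L3), the first term depends only on $p_k$. The second term and its gradient vanish outside $O_k:=\{\delta_k>1,\ E_k<1\}$. These sets are pairwise disjoint.

Where $E_k\le1$, we have $\|\nabla E_k\|^2\le CA^2E_k$. Since $E_k$ is separable, $\nabla E_k$ is $CA^2$-Lipschitz. Thus each second term has a gradient that is bounded by $A^C$ and is $A^C$-Lipschitz. By disjointness, the same holds for their sum. The rest of $G$ is separable, which gives both Lipschitz bounds. Finally, $G(0)\le n(2A+2A_1)$ and $G\ge-nA$.

*Part 2.* If $v_j\le1$, then
$$\nabla_{p_j}G=\Big[1+2(v_j)_+\Big(A_1-2\sum_{k>j}\omega_k\chi'(2E_k-1)W_k\Big)\Big]\nabla v_j.$$
At most one term of the sum is nonzero, so the square bracket is at least $A_1\sqrt{\delta_j}$. If $0<v_j\le1$, then (L2) and (L3) at $w=0$ give $\|\nabla v_j\|\ge1/A$. Therefore,
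$$\sum_{j:\,v_j\le1}\delta_j\ge\tfrac12\quad\Longrightarrow\quad\|\nabla G\|\ge\frac{A_1}{2A}.\tag{5}$$

Suppose that the sum in (5) is below $1/2$. Since $k(X)<n$ implies $v_n\ge2$, there is a first index $k$ with $v_k>1$. Near $X$, we have $\Gamma_j=0$ for $j\le k$ and $\Gamma_j=1$ for $j>k$. As a function of $(p_k,w)$, $G$ is then $B_k+A_1\delta(v_k)$ plus a constant. If $v_k\ge2$, its gradient is $\nabla B_k$. If $v_k<2$, then $B_k=v_k+Q(w)$, and the extra term only lengthens the gradient. Now apply (L2).

*Part 3.* For $j>k$ we have $v_j\ge2$. Hence $\delta_j=2$ and $\omega_j=1$, with zero gradients at $X$. Also, $\Gamma_j=1$ near $X$ for $j>k+1$. Let $G_k$ be $G$ with each summand $j>k$ replaced by $P(p_j)+2A_1$. This gives the stated representation, and $\|\nabla G-\nabla G_k\|\le CA^2$.

*Part 4.* If $E_{k+1}\ge1$, then $\nabla G=\nabla G_k$. If $1/2<E_{k+1}<1$, then (5) applies, and $CA^2\le\eta A_1/(2A)$. If $E_{k+1}\le1/2$, then $\Gamma_{k+1}$ and its gradient vanish. In that case, (L3) shows that the $(p_{k+1},w)$-component of $\nabla G$ is $\nabla B_{k+1}$. □

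**Technical Lemma A.4.** Suppose that the lock is $(N_0,p_0)$-hard at noise level $\varsigma$. Let a query $X$ return $G(X)+\mathcal N(0,\varsigma^2)$, the index $k(X)$, and the keys $b_1,\dots,b_{k(X)}$. If $N\le nN_0/2$ and $Nnp_0\le1/100$, then $N$ adaptive queries include a point with $k(X)=n$ with probability at most $0.03$.

*Proof.* Consider a modified oracle with a counter $k$, initially $0$. On a query $X$, it first increases $k$ by one if $(p_{k+1},w)\in U_{b_{k+1}}$, and stops if $k=n$. It then returns $G_k+(1-\Gamma_{k+1})W_{k+1}$ plus noise. It computes the returned index and keys from the first $k$ locks only.

While the counter is $k$, the keys $b_j$ with $j\ge k+2$ are independent of the history. So the probability that some query hits the set of such a key is at most $Nnp_0$. If no query does, the two oracles agree by part 3 of Lemma A.3.

At the start, and whenever the counter reaches a new value $k$, the key $b_{k+1}$ has not yet been used. Given the earlier keys and the history, the current query and the next $N_0$ queries form a search until they hit $U_{b_{k+1}}$. Hence this stage ends within $N_0$ further queries with probability at most $1/100$.

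Completing all stages in $nN_0/2$ queries requires at least $n/2$ such short stages. By Markov's inequality, this has probability at most $0.02$. □

Both locks use a rising background $a$ and a valley depth $J$. Given $t_1>0$, let
$$a(t):=2\int_{-\infty}^t\chi(s+1)\,ds-t,\qquad J(t):=2\int_{-\infty}^t\big[\chi(s+1)-\chi(s-t_1)\big]ds.$$
The following facts are immediate.

- $a\ge0$, $a(0)\le2$, and $a'=1$ for $t\ge0$.
- $0\le J\le2t_1+2$, $0\le J'\le2$, and $J'=0$ for $t\ge t_1+1$.
- $a-J\ge-t$, with equality for $t\le t_1$.

Put $r:=1/400$ and $\phi(z):=1-\chi(|z|/r-1)$. Thus $\phi=1$ on $[-r,r]$ and $\phi=0$ outside $(-2r,2r)$.

**Technical Lemma A.5 (planar lock).** Let $m\ge C$ and $\eta\in(0,1/2]$. There is a lock with $p\in\mathbb R^{2m+2}$, no variable $w$, and $A=(m/\eta)^C$ that is $(N_0,e^{-cm})$-hard whenever $N_0\le\min\{\varsigma^2/A^2,e^{cm}\}$. Moreover, there are vector fields $\nu_0,\nu_1$, independent of the key, such that
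$$\operatorname{dist}\big(\nabla W_b-\nu_0,\ \mathbb R\nu_1\big)\le\eta\|\nabla B_b\|\qquad\text{wherever }B_b>0.\tag{6}$$

*Proof.* We place all possible valleys on a curve that stretches exponentially with time. A steep slope along the curve dominates the gradient at every false valley.

*Step 1: the curve.* Write $p=(t,y)$, with $y=(y_0,\dots,y_m)\in\mathbb R\times\mathbb C^m$. For $\tau\in[0,m]$, define a multiscale curve, in the spirit of Assouad (1983), by
$$\gamma_\tau(\theta):=\Big(\theta,\ \big(\chi(\tau-j+1)\,e^{2\pi i10^j\theta}\big)_{j=1}^m\Big),\qquad\theta\in\mathbb R.$$
It satisfies
$$\|\gamma_\tau(\theta)-\gamma_\tau(\theta')\|\ge\tfrac1{20}\min\{1,10^\tau|\theta-\theta'|\}.\tag{7}$$
Indeed, if $|\theta-\theta'|>1/2$, use coordinate $0$. Otherwise, take the largest integer $j\in[0,\tau]$ with $10^j|\theta-\theta'|\le1/2$. Coordinate $j$ then differs by at least $10^j|\theta-\theta'|$, which gives (7).

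Near any $\tau_0$, use the parameter $\vartheta=10^{\tau_0}\theta$. Summing a geometric series shows that the derivatives of $\gamma$ in $(\tau,\vartheta)$ of orders one to three are bounded by $C$. Also, $\|\partial_\vartheta\gamma\|\ge c$.

Let $r_0\in(0,1)$ be a small absolute constant, and let $y$ be within $2r_0$ of the curve. By (7), the parameters of all curve points within $2r_0$ of $y$ lie in a $\vartheta$-interval of length $O(r_0)$. On that interval, $\partial_\vartheta^2\|y-\gamma\|^2\ge c$. So the nearest point $\gamma_\tau(\Theta(\tau,y))$ is unique.

Put $\rho:=\operatorname{dist}(y,\gamma_\tau)^2/r_0^2$. The implicit function theorem, applied to $(y-\gamma)^\top\partial_\vartheta\gamma=0$, gives the following on $\{\rho<4\}$.

- The first and second derivatives of $\rho$ are $O(1)$, and those of $\Theta$ are $O(10^{-\tau})$.
- $\nabla_y\Theta$ is tangent to the curve, and $10^\tau\|\nabla_y\Theta\|\ge c$.
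- $\nabla_y\rho$ is normal to the curve and has norm $2\sqrt\rho/r_0$. Also, $|\partial_\tau\rho|\le C\sqrt\rho$.

*Step 2: the keys.* Let $b$ be uniform on $\mathcal K:=\{\sum_{i=4}^mb_i10^{-i}:b_i\in\{0,1\}\}$, and put $z_b:=10^\tau(\theta-b)$. Call $(\tau,\theta)$ *marked* if $|z_{b'}|\le2r$ for some $b'\in\mathcal K$. This notion does not depend on the actual key. Define
$$R(\tau,\theta):=\sum_{j=0}^m\big[\chi(\tau-j+1)-\chi(\tau-j)\big]R_j(\theta),$$
where $R_0:=\tanh$ and $R_j(\theta):=\sin(2\pi10^j\theta)$ for $j\ge1$.

The weights are nonnegative, sum to one, and vanish unless $|\tau-j|<1$. For such $j$ and a marked point, $10^j\theta$ is within $1/9+1/20<1/6$ of an integer. For $j=0$, this integer is $0$. Hence
$$10^{-\tau}\partial_\theta R\ge1/20\quad\text{at marked points}.\tag{8}$$

*Step 3: the lock.* Set $K:=C_1/\eta$, $\Lambda:=C_2mK/\eta$, and $K':=C_3\Lambda/\eta$. The large absolute constants $C_1,C_2,C_3$ are chosen in this order. Let $\tau=\tau(t):=m\chi(t/\Lambda)$ and $t_1:=3\Lambda$. Then $\iota:=\sup\tau'$ satisfies $\iota K\le C\eta/C_2$.

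Let $\psi(z):=2\chi((z+r)/(2r))-1$, which equals $\operatorname{sign}z$ for $|z|\ge r$. Define
$$V_b(t,\theta):=K\psi(z_b)R(\tau,\theta)-J(t)\phi(z_b),$$
$$P:=2\Lambda+a(t)+Q(y)+K'\chi(\rho),\qquad W_b:=\big(1-\chi(3\rho-1)\big)V_b(t,\Theta),$$
with $W_b:=0$ for $\rho\ge2/3$. Since $\phi$ and $\psi$ are locally constant for $|z|>2r$, Step 1 gives (L1) and $\|\nabla W_b\|\le C\Lambda$. Take $U_b:=\{B_b<2\}$, so that (L3) holds.

*Step 4: gradients.* We prove (6) and $\|\nabla B_b\|\ge c$ wherever $B_b>0$. The latter gives (L2).

Let $e_t$ be the unit vector of the coordinate $t$. By Step 1, at each point with $\rho\le1$ there is a vector $Z=e_t+O(\iota)$, with $t$-component $1$, along which $\Theta$ and $\rho$ have zero derivative. For $\rho>1$, put $Z:=e_t$. In both cases, $\partial_ZP=a'+O(\iota)$.

*Outside, where $\rho>2/3$.* Here $\nabla W_b=0$, and we set $\nu_0=\nu_1=0$. If $t\ge0$, then $\partial_ZB_b=1+O(\iota)$. If $t<0$, the curve is the $y_0$-axis, so
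$$y^\top\nabla_yB_b\ge y^\top\nabla Q(y)=\|y\|^2/\sqrt{1+\|y\|^2}.\tag{9}$$
Since $\|y\|\ge r_0/2$, this gives $\|\nabla B_b\|\ge c$.

*The wall, where $1/3\le\rho\le2/3$.* Here $\|\nabla P\|\ge cK'-1$, while $\|\nabla W_b\|\le C\Lambda$. Both claims hold with $\nu_0=\nu_1=0$ if $C_3$ is large.

*The core, where $\rho<1/3$.* Let $\nu_1:=10^\tau\nabla_{t,y}\Theta$. Let $\nu_0:=-J'e_t$ if $(\tau,\Theta)$ is marked, and $\nu_0:=0$ otherwise. With $\lambda:=10^{-\tau}\partial_\theta V_b$, we have
$$\nabla W_b=\lambda\nu_1+(\partial_tV_b)e_t,\qquad\partial_tV_b=-J'\phi(z_b)+O(\iota)\big(K+J|\phi'(z_b)|\big).$$
Differentiating along the tangent and along $Z$ gives
$$\|\nabla B_b\|\ge c|\lambda|-1,\qquad\partial_ZB_b=a'+\partial_tV_b+O(\iota).$$
There are three cases.

(i) *The point is marked and $|z_b|>r$.* Both terms of $\lambda$ have the sign of $z_b$. By (8), $|\lambda|\ge K/20+J|\phi'(z_b)|$. Thus $\|\nabla B_b\|\ge c|\lambda|$. The left side of (6) is at most $2+C\iota|\lambda|$, which is at most $\eta c|\lambda|$ for large $C_1$ and $C_2$.

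(ii) *The point is unmarked.* Then $|z_b|>2r$, and the left side of (6) is $O(\iota K)$. If $t\ge0$, then $\partial_ZB_b=1+O(\iota K)$. If $t<0$, then $|y_0|>r$ and $V_b=K|\tanh y_0|$, because $0\le b<r$. So (9) applies. In either case $\|\nabla B_b\|\ge c$, and (6) follows for large $C_2$.

(iii) *$|z_b|\le r$.* The left side of (6) is again $O(\iota K)$, so it suffices to show $\|\nabla B_b\|\ge c$. If $t\notin[t_1,t_1+1]$, then $\partial_ZB_b=\pm1+O(\iota K)$. If $K'\chi(\rho)\ge1$, convexity gives $\chi(\rho)\le\rho\chi'(\rho)$. The normal derivative of $B_b$ is then at least $2K'\chi(\rho)-1\ge1$. In the remaining case,
$$B_b\le2\Lambda+(1-3\Lambda)+C\sqrt m+1+K<0,$$
and there is nothing to prove.

*Step 5: hardness.* We have $B_b\ge2\Lambda-K-t$ everywhere. Also, $B_b\ge2\Lambda-K$ unless $\rho<1$ and $\phi(z_b)>0$. So every point of $U_b$ has $t>\Lambda$, hence $\tau=m$, and $|\Theta-b|<2r\cdot10^{-m}$.

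The sets $U_b$ are therefore disjoint, and a fixed point lies in $U_b$ with probability at most $2^{3-m}$. By parts 1 and 3 of Lemma A.1, a search succeeds with probability at most
$$\frac{1/2+\log2}{(m-3)\log2-\log(N_0+1)}\le\frac1{100}.\qquad\square$$

**Technical Lemma A.6 (wide lock).** Let $q\ge m\ge C$. There is a lock with $p\in\mathbb R^{m+1}$, $w\in\mathbb R^q$, and an absolute constant $A$ that is $(N_0,e^{-cm})$-hard whenever $N_0\le\min\{cq^2\varsigma^2,e^{cm}\}$.

*Proof.* Write $p=(t,y)$. The key consists of independent $u\sim\mathcal N(0,I_q/q)$ and $u'\sim\mathcal N(0,I_m/m)$. A bar denotes projection onto the ball of radius $2$.

Choose large absolute constants $K$ and then $\Lambda$. Put $t_1:=18\Lambda$ and $\chi_i:=\chi(t/\Lambda-i+1)$. Define
$$\Phi:=\phi(\|y-\chi_2\bar u'\|)\,\big[\chi_4+(1-\chi_4)\,\phi(\|w-(\chi_1-\chi_3)\bar u\|)\big],$$
$$P:=5\Lambda+a(t)+Q(y),\qquad W_b:=-(K+J(t))\Phi,$$
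$$U_b:=\{\|w-\bar u\|<2r\}\cup\{\|y-\bar u'\|<2r\}.$$
The valley moves $w$ to $\bar u$, moves $y$ to $\bar u'$, returns $w$ to $0$, and then releases $w$ for the next lock.

Property (L1) is clear. If $v_b(p)<2$, then $\Phi(p,0)>0$ and $5\Lambda-K-t<2$. Hence $t>4\Lambda$ and $\Phi=\phi(\|y-\bar u'\|)$, which gives (L3).

For (L2), first let $t\le0$. If $\|y\|\ge r$ or $\|w\|\ge r$, the radial derivative in that variable is at least $r/2$. Otherwise, $\partial_tB_b=-1$. The same radial bound covers the case $t\ge3\Lambda$, $\|w\|\ge r$.

In all other cases, $\Phi$ is locally a product of two translated bumps. Let $Z=e_t+O(1/\Lambda)$ move with their centers. Then $\partial_ZB_b=1-J'\Phi+O(1/\Lambda)$.

- If $\Phi\le1/3$, then $\partial_ZB_b\ge1/4$.
- If $1/3\le\Phi\le2/3$, then $\|\nabla_{y,w}\Phi\|\ge c$. Hence $\|\nabla B_b\|\ge cK-2\ge1$.
- If $\Phi\ge2/3$ and $t\notin[t_1,t_1+1]$, then $J'\in\{0,2\}$. Hence $|\partial_ZB_b|\ge1/4$.
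- If $\Phi\ge2/3$ and $t\in[t_1,t_1+1]$, then $v_b\le5\Lambda+t_1+6-\frac43t_1<0$.

This proves (L2).

By Gaussian tail and small-ball bounds, a fixed point lies in the two parts of $U_b$ with probabilities at most $e^{-c'q}$ and $e^{-c'm}$, for an absolute $c'>0$. Outside $U_b$, the function $W_b$ equals $\mathbf 1[t\le\Lambda]W_b$. Replacing $W_b$ by the latter therefore does not change the probability that a search hits $U_b$.

The replacement does not involve $u'$ and is $C$-Lipschitz in $u$. By parts 2 and 3 of Lemma A.1, the hitting probability is at most
$$\frac{CN_0/(q\varsigma^2)+\log2}{c'q-\log(N_0+1)}+(N_0+1)e^{-c'm}.$$
This is at most $1/100$ for suitable constants in the statement. □

### A.2. Proofs of the main lemma and theorems

#### A.2.1. Proof of Lemma 3.1

Let $\lambda$ be the top eigenvalue, so that $1/2<\lambda\le1$. Let $\varphi\in[0,\pi/2]$ be the angle between its eigenvector and the line $\mathbb Re$. All other eigenvalues are at most $1-\lambda$. Hence
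$$\frac{1+\eta}2\le\lambda\cos^2\varphi+(1-\lambda)\sin^2\varphi=\frac12+\Big(\lambda-\frac12\Big)\cos2\varphi.$$
Thus $\cos2\varphi\ge\eta$, and $2\varphi\le\pi/2-\eta$. □

#### A.2.2. Proof of Theorem 4.6

Set
$$\ell:=\frac{\eta\epsilon}{16H},\quad k_{\max}:=\Big\lceil\frac{6\Delta}{\ell\epsilon}\Big\rceil+1,\quad\delta_0:=\frac1{600k_{\max}T^2},\quad n:=\Big\lceil\frac{2\log(1/\delta_0)}{\eta^2}\Big\rceil.$$
Let $\hat F(x)$ be the median of $\lceil8\log(1/\delta_0)\rceil$ averages, each of $\lceil576\sigma^2/(\ell\epsilon)^2\rceil$ fresh values $f(x,\xi)$. For the analysis, imagine that it is drawn at every $x_k$.

By Chebyshev's and Hoeffding's inequalities and Lemma 3.1, each of the following fails with probability at most $\delta_0$ for a given $k$.

- $|\hat F(x_k)-F(x_k)|\le\ell\epsilon/12$.
- If $\|\nabla F(x_k)\|\ge\epsilon/4$, then $u_k$ is within angle $\pi/4-\eta/2$ of $\nabla F(x_k)$ or its negative.

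All these events hold with probability at least $1-1/(100T^2)$. Suppose that they do.

The choice of $k_{\max}$ gives $\Psi_{\pm k_{\max}}\ge\Psi_0$. Step 5 of the algorithm preserves $\Psi_k\le\min\{\Psi_i,\Psi_j\}$. So the returned index satisfies $\Psi_k\le\Psi_{k\pm1}$, and therefore
$$F(x_{k\pm1})\ge F(x_k)-\ell\epsilon/3.\tag{10}$$

Assume that $\|\nabla F(x_k)\|>\epsilon/2$. The gradients at $x_{k\pm1}$ differ from $\nabla F(x_k)$ by at most $\eta\epsilon/16$. They thus have norm above $\epsilon/4$, and they make an angle of at most $\arcsin(\eta/8)<\eta/2$ with it.

Each of $u_{k-1},u_k,u_{k+1}$ is then at an angle below $\pi/4$ from $\nabla F(x_k)$ or its negative. The three signs agree, because consecutive inner products are nonnegative. Each of $x_{k+1}-x_k$ and $x_k-x_{k-1}$ is $\ell$ times one of these vectors. Hence one neighbor has value at most
$$F(x_k)-\frac{\ell\epsilon}{2\sqrt2}+\frac{H\ell^2}2<F(x_k)-\frac{\ell\epsilon}3.$$
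This contradicts (10), so $\|\nabla F(x_k)\|\le\epsilon/2$.

In every outcome, $\|\nabla F(x_k)\|\le\sqrt{2H\Delta}+H\ell k_{\max}\le8T\epsilon$. Therefore $\mathbb E\|\nabla F(x_k)\|^2\le(1/4+0.64)\epsilon^2\le\epsilon^2$.

Every two rounds of Step 5 halve the longer interval, up to rounding. So the method uses $O(\log k_{\max})$ value estimates and $2k_{\max}+1$ axes. Since $k_{\max}=O(T/\eta)$, the bound follows. □

#### A.2.3. Proof of Theorem 4.7

Given $u_k$, the difference quotient in (2) has mean $u_k^\top\nabla F(x_k)+r_k$ with $|r_k|\le H\mu/2$. Its variance is at most $\sigma^2/(2\mu^2)$.

*With the guide.* Take $\mu:=\sqrt\kappa\,\epsilon/H$, $\beta:=\kappa^2/(2HS)$, and $N:=\lceil16TS/\kappa^3\rceil$. Use smoothness, $\beta\le1/H$, and the identity $-z(z+r)+\frac12(z+r)^2=\frac12(r^2-z^2)$. Conditionally on $x_k$, they give
$$\mathbb EF(x_{k+1})\le F(x_k)-\frac\beta2\,\mathbb E(u_k^\top\nabla F(x_k))^2+\frac{\beta H^2\mu^2}8+\frac{H\beta^2\sigma^2}{4\mu^2}.$$
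By Assumption 4.4, the expectation on the right is at least $\kappa(\|\nabla F(x_k)\|^2-\epsilon^2/16)$. Each of the last two terms equals $\beta\kappa\epsilon^2/8$. Summing over $k$ gives
$$\mathbb E\|\nabla F(\hat x)\|^2\le\frac{2\Delta}{\beta\kappa N}+\frac{\epsilon^2}{16}+\frac{\epsilon^2}2\le\epsilon^2.$$

*Without the guide.* Take $\mu:=\epsilon/(2H)$, $\beta:=1/(32HdS)$, and $N:=\lceil1024d^2TS\rceil$. Let $F_\mu(x)$ be the average of $F$ over the ball of radius $\mu$ around $x$. It is $H$-smooth, has initial gap at most $2\Delta$, and satisfies $\|\nabla F_\mu-\nabla F\|\le\epsilon/2$.

We have $\mathbb E[d\,g_k]=\nabla F_\mu(x_k)$ (Flaxman et al., 2005), and
$$\mathbb E\|d\,g_k\|^2\le2d\|\nabla F\|^2+\frac{d^2H^2\mu^2}2+\frac{d^2\sigma^2}{2\mu^2}\le4d\|\nabla F_\mu\|^2+4d^2S\epsilon^2.$$
Each step thus lowers $F_\mu$ in expectation by at least $\frac\beta d\big(\frac12\|\nabla F_\mu(x_k)\|^2-\frac{\epsilon^2}{16}\big)$. Summing gives $\mathbb E\|\nabla F_\mu(\hat x)\|^2\le\epsilon^2/4$, and so $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$. □

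#### A.2.4. Proof of Theorem 4.9

Let $x_0=0$ and $\bar\kappa:=\max\{\kappa,d^{-2/3}\}$. The hypothesis on $d$ gives $d\ge T/\bar\kappa$, and the claimed bound is $\mathcal L^{-C}\bar\kappa^{-3}TS$. Put $m:=\lceil C_4\log(dTS)\rceil$ for a large constant $C_4$.

*Step 1: scaling.* Given a chain $G$ and a level $\epsilon'\in[\sqrt{\bar\kappa}\,\epsilon,C\epsilon]$, set
$$\tilde G(x):=\frac{\epsilon'^2M^3}{H}\,G\Big(\frac{Hx}{\epsilon'M^2}\Big),\qquad n:=\Big\lfloor\frac{H\Delta}{16mM^4\epsilon'^2}\Big\rfloor.$$
By Lemma A.3, $\tilde G$ is $H$-smooth and $\frac14\sqrt{H\Delta}$-Lipschitz, and its initial gap is at most $\Delta/2$. Call a point *terminal* if it corresponds to $k(X)=n$. At every other point, $\|\nabla\tilde G\|\ge\epsilon'$.

The variables $p_1,\dots,p_n$ occupy at most $T/(4\bar\kappa)\le d/4$ coordinates. Noise $\sigma$ on $\tilde G$ corresponds to $\varsigma^2=S(\epsilon/\epsilon')^4/M^6$ on $G$.

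We take $N_0=\lfloor\varsigma^2/A^2\rfloor$ for the planar lock. For the wide lock, we take $q=\lfloor d/2\rfloor$ and $N_0=\lfloor cq^2\varsigma^2\rfloor$. The condition $T,S\ge\mathcal L^C$ ensures $n,N_0\ge1$ and $q\ge m$. Both $n$ and $N_0$ are at most polynomial in $dTS$, so all conditions involving $e^{cm}$ hold when $C_4$ is large.

By Lemma A.4, a terminal point is found with probability at most $0.03$ within the following numbers of queries:
$$\mathcal L^{-C}(\epsilon/\epsilon')^6\,TS\ \ \text{(planar chain)},\qquad\mathcal L^{-C}d^2\,TS\ \ \text{(wide chain, }\epsilon'=2\epsilon).\tag{11}$$
Here we use $\eta\ge1/2-\kappa$, which holds for both choices of $\eta$ below.

*Step 2: a guide for the planar chain.* At a non-terminal point, let $k=k(X)$. If $\Gamma_{k+1}>0$, choose a plane containing $\nabla G_k$. Otherwise, choose a plane containing $\nabla G_k+\nu_0$ and $\nu_1$, with $\nu_0,\nu_1$ placed in block $k+1$. Use a fixed measurable rule to complete the plane.

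This plane depends only on $X$, $k(X)$, and $b_1,\dots,b_{k(X)}$. By part 4 of Lemma A.3 and (6), it is within $\eta\|\nabla G\|$ of $\nabla G$. A uniform unit vector in it therefore has alignment at least $(1-\eta^2)/2$.

*Step 3: the objective.* If $\bar\kappa>1/32$, let $F$ be the scaled planar chain with $\epsilon'=2\epsilon$ and $\eta=1/2-\kappa$. Its guide has alignment at least $(1-\eta^2)/2>\kappa$.

If $\bar\kappa\le1/32$, take $\eta=1/2$, and let $F=F_1+F_2$ on disjoint coordinates, with independent keys. Here $F_1$ is the scaled wide chain with $\epsilon'=2\epsilon$. Its constant $M$ is absolute. By part 3 of Lemma A.3, $\nabla F_1$ is within $c_*\epsilon$ of the scaled vector $\nabla G_{k(X)}$, where $c_*:=2M^2$. Let $F_2$ be the scaled planar chain with $\epsilon'=\sqrt{32\bar\kappa}\,c_*\epsilon$. A point is terminal if it is terminal for either chain.

At a non-terminal point, toss a fair coin. On heads, use the direction of $\nabla G_{k(X)}$ for the wide chain, or any fixed direction if it vanishes. On tails, use the guide of Step 2 for $F_2$. Since $\|\nabla F_2\|^2\ge32\bar\kappa c_*^2\epsilon^2$,
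$$\begin{aligned}\mathbb E(h^\top\nabla F)^2&\ge\tfrac12\big(\|\nabla F_1\|^2-c_*^2\epsilon^2\big)_++\tfrac18\|\nabla F_2\|^2\\&\ge2\bar\kappa\big(\|\nabla F_1\|^2-c_*^2\epsilon^2\big)+2\bar\kappa c_*^2\epsilon^2+2\bar\kappa\|\nabla F_2\|^2=2\bar\kappa\|\nabla F\|^2.\end{aligned}$$

In both cases, add unused coordinates to reach dimension $d$. Then Assumption 4.3 holds. At non-terminal points, $\|\nabla F\|\ge2\epsilon$, and the alignment exceeds $\kappa$ by a fixed margin.

*Step 4: an instance of (1).* For $\lambda>0$ and $\xi=(\xi_0,\xi')\in\mathbb R\times\mathbb R^d$, let
$$f(x,\xi):=\xi_0+\sqrt{\lambda^2+\|\lambda x-\xi'\|^2}.$$
This loss is convex, with $L_x\le\lambda$ and $L_\xi\le\sqrt2$.

To sample from $D(x)$, draw $x'$ uniformly from a small ball around $x$. If $x'$ is non-terminal, let $s$ be a guide from Step 3 at $x'$. Otherwise, let $s:=\nabla F(x)$. With an independent standard Gaussian $\zeta$, return
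$$\xi:=\Big(F(x)+\sigma\zeta-\lambda\sqrt{1+\|s\|^2},\ \lambda(x-s)\Big).\tag{12}$$
Then $f(x,\xi)=F(x)+\sigma\zeta$, so the objective is $F$ and Assumption 4.1 holds. Also, $\nabla_xf(x,\xi)$ is a positive multiple of $s$. By smoothness and the margin in Step 3, (4) holds at every $x$ if the ball is small enough.

For two decisions $x$ and $\tilde x$, use the same $\zeta$. Couple the auxiliary points and their guides so that they agree except with probability at most a constant times $\|x-\tilde x\|$. Since $s$ is bounded and $\nabla F$ is Lipschitz, this gives $L_D\le\frac12\sqrt{H\Delta}+\lambda C'$. Here $C'$ is finite and independent of $\lambda$ and the keys. A small $\lambda$ gives Assumption 4.2 with the stated constants.

*Step 5: conclusion.* Until a terminal point is queried, one sample from $D(x)$ can be simulated by two queries of the kind in Lemma A.4. The query at $x$ supplies the noisy value, and the query at $x'$ supplies the keys that determine $s$. Count the output as one further query.

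Stop the simulation at the first terminal query. Apply (11) to each chain in use, treating the keys of the other chain as internal randomness. With at most $\mathcal L^{-C}\bar\kappa^{-3}TS$ samples, the output is non-terminal with probability at least $0.94$.

Averaged over the keys, $\mathbb E\|\nabla F(\hat x)\|^2\ge0.94\cdot4\epsilon^2>\epsilon^2$. So the method fails for some choice of keys. □

#### A.2.5. Proof of Proposition 4.8

Let $x_0=0$. Let $\varphi(0)=0$, and let $\varphi'(t)$ be $Ht$ clipped to $[-2\epsilon,2\epsilon]$. For a fixed unit vector $e$, set $F_\pm(x):=\varphi(e^\top x\mp2\epsilon/H)$, and use (12) with $s=e$. Both instances satisfy the assumptions with $\kappa=1$, since $F_\pm(0)=2\epsilon^2/H\le\Delta$.

We have $|F_+-F_-|\le8\epsilon^2/H$. After $N\le S/100$ samples, the divergence between the two transcripts is at most $32N/S\le0.32$. By Pinsker's inequality, their total variation distance is at most $0.4$.

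Finally, $\|\nabla F_\pm(x)\|=2\epsilon$ whenever $\pm e^\top x\le0$. On one of the two instances, the output lies in the corresponding half-space with probability at least $0.3$. On that instance, $\mathbb E\|\nabla F(\hat x)\|^2\ge1.2\epsilon^2$. □
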